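\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\while}{\texttt{while}\ }
\newcommand{\Do}{\ \texttt{do}\ }
\renewcommand{\top}{\mathsf{T}}
\renewcommand{\bot}{\mathsf{F}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\So}{\mathsf{S}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Square}{\mathsf{square}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\fix}{\mathtt{fix}}
\newcommand{\Fix}{\mathtt{Fix}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title[Directed tree-width and equivalence with skip]{Directed tree-width governs the undecidability of equivalence with skip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which state graphs force the undecidability of propositional dynamic logic with Goldblatt and Jackson's test $\Fix(p)$, which says that every halting run of $p$ ends where it began. Given any class $\C$ of digraphs, consider the classes of relational models that include all models over members of $\C$. We show that one of these has a decidable validity problem if and only if $\C$ has bounded directed tree-width. Otherwise the easiest of these problems is $\Pi^0_1$-complete, unless some member of $\C$ has an end with infinitely many disjoint rays and infinitely many disjoint anti-rays, in which case it is $\Pi^1_1$-complete. The lower bounds need only well structured programs over three injective partial functions. The upper bounds allow all regular programs, and use models that need not be deterministic or lie over $\C$.
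\end{abstract}

\maketitle

\section{Introduction}
A program logic is usually proved undecidable by finding a grid in its models, and decidable by finding a tree. For monadic second order logic this experience is a theorem. With quantification over sets of edges, the theory of the graphs of tree-width at most $k$ is decidable, and no class of finite graphs of unbounded tree-width has a decidable theory \cite{cou,see}. But tree-width ignores the direction of edges, and programs do not. Directed tree-width \cite{JRST} respects direction and has its own grid theorem \cite{KK}, yet it seems to have had no such logical counterpart. Monadic second order logic is already undecidable on acyclic grids, whose directed tree-width is zero, and there are general obstacles to directed width measures for that logic \cite{gan}. The positive results we know of, such as \cite{BDK,oli}, concern evaluation on a given digraph rather than validity.

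We find a counterpart in the work of Goldblatt and Jackson \cite{GJ}. They added to propositional dynamic logic (\textsf{PDL}) a test $p\bowtie q$ for the equivalence of two programs at a point, and showed that validity is $\Pi^1_1$-hard even with the weaker test $\Fix(p)$, which compares the halting runs of $p$ with \texttt{skip}. They also showed that finite validity is not recursively enumerable. Nakamura \cite{nak} has since sharpened the undecidability of the deterministic logic with intersection by restricting its formulas. We restrict the state graph instead. The encoding that Goldblatt and Jackson sketch for $\bowtie$ moves only north and east, whereas their encoding for $\Fix$ uses all four directions, so that each move can be undone. How much ability to come back does a state graph need before $\Fix$ becomes undecidable on it, and how much before it becomes highly undecidable?

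Validity over a class $\C$ of digraphs can be undecidable for irrelevant reasons: take the cycles whose lengths lie in a nonrecursive set. So call a class of models an \emph{envelope} of $\C$ if it includes every model whose transitions run along the edges of a member of $\C$, and ask how easy the validity problem of an envelope can be. This is the quantity that a tiling argument like that of \cite{GJ} bounds from below, since positive instances get models of a special shape and negative instances get no models at all.

We give the answer for every $\C$ (Theorem \ref{main}). Some envelope is decidable exactly when $\C$ has bounded directed tree-width. Every envelope is $\Pi^1_1$-hard exactly when some member of $\C$ is \emph{thick}, meaning that one of its ends has infinitely many disjoint paths going out to it and infinitely many coming back. In all remaining cases the best envelope is $\Pi^0_1$-complete. For example, a quadrant of alternating one-way streets is thick. On the other hand, take the four-way quadrant and delete the southward edges outside the first column. It is still strongly connected and still a grid, but its directed tree-width is finite, since deleting the first vertex of a row leaves the rest of that row as a strong component. So it has a decidable envelope.

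Most of the work lies in the upper bounds. We show that a formula satisfiable over a digraph that is not thick has a model of finite \emph{undirected} tree-width, with a computable bound when the directed tree-width is bounded (Theorem \ref{collapse}). The new model may be nondeterministic, and it has a different state graph. In particular, we do not settle whether validity over exactly the digraphs of directed tree-width at most $k$ is decidable.

\section{Program constructions}\label{programs}
We use \textsf{PDL} with composition, union, star and tests of arbitrary formulas \cite{FL}, together with a formula $\Fix(p)$ for every program $p$. Models are relational. The formula $\Fix(p)$ is true at a point $x$ when every $p$-successor of $x$ equals $x$, and $\fix(p)$ abbreviates $\Fix(p)\wedge\langle p\rangle\top$. A formula is \emph{valid} in a class of models if it is true at every point of every member. A model is \emph{over} a digraph $D$ if its points are the vertices of $D$ and each atomic program is a set of edges of $D$. The \emph{tree-width} of a model is that of the undirected graph formed by its atomic transitions.

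Let $\Phi$ be a finite set of formulas, closed under subformulas (including tests). We may assume that it contains some formula $\Fix(p)$. Atomic programs not occurring in $\Phi$ are ignored. For each $\chi\in\Phi$ of the form $\langle p\rangle\psi$ or $\Fix(p)$, take a finite automaton for $p$, read as a regular expression in atomic programs and tests, with initial state $s_\chi$. Let $Q$ be the disjoint union of the state sets.

Now let $M$ be a model with point set $V$. A \emph{configuration} is a pair $(v,q)\in V\times Q$. There is a \emph{step} from $(v,q)$ to $(v',q')$ if the automaton passes from $q$ to $q'$ either on an atomic program relating $v$ to $v'$, or on a test true at $v=v'$. A \emph{run} is a finite sequence of configurations joined by steps, and it is \emph{accepting} if its last automaton state is.

The following subsets of $V$ are called \emph{goals}:
\begin{itemize}
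\item $V$ itself, and the truth set of each member of $\Phi$;
\item for each $\Fix(p)\in\Phi$, three sets partitioning $V$, chosen so that every point at which $\Fix(p)$ fails has a $p$-successor in a different part.
\end{itemize}
To find the partition, join each such point to one $p$-successor other than itself. No finite subgraph of the resulting graph has more edges than vertices, so the finite subgraphs are $3$-colourable, and by compactness so is the whole graph. The goals are indexed by a finite set $G$ depending only on $\Phi$.

We say that $(v,q)$ \emph{reaches} a goal $g$ if some accepting run from $(v,q)$ ends at a point of $g$. Let $d_g(v,q)$ be the least length of such a run, or $\infty$ if there is none. The \emph{type} of $v$ records the goals containing $v$ and the pairs $(q,g)$ for which $(v,q)$ reaches $g$. There are at most $2^{|G|(|Q|+1)}$ types.

\begin{lem}\label{truth}
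Let $h$ map the points of a model $L$ into $M$, preserving the truth values of atomic propositions. Define runs and goals in $L$ by evaluating tests and membership of goals at $h(v)$ in $M$. Suppose that for all points $v$ of $L$:
\begin{enumerate}
\item[(a)] for all $q$ and $g$, $(v,q)$ reaches $g$ in $L$ if and only if $(h(v),q)$ reaches $g$ in $M$;
\item[(b)] if $\chi=\Fix(p)\in\Phi$ is true at $h(v)$, then every accepting run from $(v,s_\chi)$ in $L$ ends at $v$.
\end{enumerate}
Then each member of $\Phi$ has the same truth value at $v$ as at $h(v)$.
\end{lem}
\begin{proof}
Use induction on $\chi\in\Phi$. The atomic and Boolean cases are clear. If $\chi$ is $\langle p\rangle\psi$ or $\Fix(p)$, the induction hypothesis applies to the tests in $p$, so the accepting runs from $(v,s_\chi)$ end at exactly the $p$-successors of $v$ in $L$. Now (a) deals with $\langle p\rangle\psi$, and (b) with the case that $\Fix(p)$ is true at $h(v)$. If $\Fix(p)$ is false at $h(v)$, then $(h(v),s_\chi)$ reaches a goal not containing $h(v)$. By (a), $v$ has a $p$-successor $u$ with $h(u)\ne h(v)$.
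\end{proof}

In particular, any point of $M$ lies in a countable submodel in which the members of $\Phi$ keep their truth values: close under a choice of one run for each configuration and each goal that it reaches.

What distinguishes $\Fix$ is that runs returning to different points cannot collide. Let $I$ be the set of pairs $i=(x,\chi)$ such that $\chi=\Fix(p)\in\Phi$ and $\fix(p)$ is true at $x$. Say that $i$ \emph{owns} every configuration on an accepting run from $(x,s_\chi)$, and let the \emph{territory} $S_i$ be the set of points of these configurations.

\begin{lem}\label{territory}
Each configuration has at most one owner, so each point lies in at most $|Q|$ territories. If $M$ is over $D$, then each territory induces a strongly connected subdigraph of $D$.
\end{lem}
\begin{proof}
Suppose that $(x,\chi)$ owns $(v,q)$. Then $q$ determines $\chi$. There is an accepting run from $(v,q)$, and every such run ends at $x$, so $x$ is determined too. Finally, every point of $S_{(x,\chi)}$ lies on a closed walk through $x$ within $S_{(x,\chi)}$.
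\end{proof}

Each formula translates effectively into monadic second order logic (\textsf{MSO}). We use two standard facts about that logic, for finite signatures of relations and constants.
\begin{itemize}
\item {\bf Logic Fact 1} \cite{cou,see}. Given an \textsf{MSO} sentence and a number $m$, it is decidable whether the sentence has a countable model of tree-width at most $m$, and also whether it has a finite one.
\item {\bf Logic Fact 2} (see \cite{mak}). In each signature there are finitely many \textsf{MSO} theories of quantifier rank $r$. Suppose that a piece of a structure is attached to the rest only through finitely many points, named in the piece by constants. Replacing it by a piece with the same rank $r$ theory preserves the rank $r$ theory of the whole.
\end{itemize}

\section{Digraphs}
Digraphs may be infinite, their paths and cycles are directed, and a path may be a single vertex. Disjoint means vertex-disjoint. A \emph{haven of order $m$} in a finite digraph $D$ assigns to each set $Z$ of fewer than $m$ vertices a strong component $\beta(Z)$ of $D-Z$, so that $\beta(Z)\subseteq\beta(Z')$ whenever $Z'\subseteq Z$. Havens in undirected graphs are defined in the same way, using components. The first fact below determines directed tree-width up to a constant factor, and we need no other description of it. The directed tree-width of an infinite digraph is the supremum over its finite subdigraphs.

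A \emph{ray} is an infinite path $v_0\to v_1\to\cdots$, and an \emph{anti-ray} is an infinite path $\cdots\to v_1\to v_0$. Two of these, of either kind, are equivalent if there are infinitely many disjoint paths from each to the other. The equivalence classes are the \emph{ends} \cite{zut}. We call a digraph \emph{thick} if some end contains infinitely many disjoint rays and infinitely many disjoint anti-rays. The rays are allowed to meet the anti-rays. All other digraphs are \emph{thin}.

For undirected graphs, ``finite tree-width'' will mean tree-width at most $m$ for some integer $m$. Call a tree-decomposition $(T,(B_t)_{t\in T})$ \emph{narrow} if its bags $B_t$ are finite and $\liminf_n|B_{t_n}\cap B_{t_{n+1}}|<\infty$ along every infinite path $t_0,t_1,\dots$ of $T$.

\begin{itemize}
\item {\bf Graph Fact 1.} A finite digraph with a haven of order $m$ has directed tree-width at least $m-1$, and one without has directed tree-width at most $3m-2$ \cite[\S3]{JRST}. A finite graph of tree-width at least $m-1$ has a haven of order $m$ \cite{ST}.
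\item {\bf Graph Fact 2.} For each $n$, every digraph of sufficiently large directed tree-width contains disjoint cycles $C_1,\dots,C_n$ and $2n$ disjoint paths, of which $n$ visit all the cycles in increasing order and $n$ in decreasing order. These come from the cylindrical wall of \cite[Theorem 1.2 and Remark 3.4]{KK}.
\item {\bf Graph Fact 3.} A graph has tree-width at most $m$ if all its finite subgraphs do (a theorem of Thomas; see \cite{tho}). A graph without the $\omega\times\omega$ grid as a minor has a narrow tree-decomposition (\cite[(2.6)]{RST}; see also \cite[Corollary 1.2]{AJKP}).
\item {\bf Graph Fact 4.} An end containing $n$ disjoint rays for every $n$ contains infinitely many disjoint rays, and likewise for anti-rays \cite[Theorem 3.1]{HH}.
\end{itemize}

The \emph{nerve} of a family $(S_i)_{i\in I}$ is the undirected graph on $I$ in which distinct $i,j$ are adjacent when $S_i\cap S_j\ne\emptyset$. Part (1) of the next lemma is in the spirit of the comparison of the two tree-widths for Eulerian digraphs of bounded degree in \cite{JRST}.

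\begin{lem}\label{nerve}
Let $\Gamma$ be the nerve of a family $(S_i)_{i\in I}$ of nonempty strongly connected vertex sets of $D$, with each vertex in at most $c\ge1$ of the sets.
\begin{enumerate}
\item If $D$ has directed tree-width at most $k$, then $\Gamma$ has tree-width less than $c(k+1)$.
\item If $D$ is thin, then $\Gamma$ has a narrow tree-decomposition.
\end{enumerate}
\end{lem}
\begin{proof}
Any finitely many vertices of a strongly connected set lie in a finite strongly connected subset. We call passing to such a subset \emph{shrinking}.

(1) By Graph Fact 3 we may assume that $I$ is finite. After shrinking, keeping a vertex of each nonempty $S_i\cap S_j$, we may assume that $D$ is finite too. Suppose that $\Gamma$ has tree-width at least $c(k+1)$, so that it has a haven $\gamma$ of order $c(k+1)+1$. Given a set $Z$ of at most $k+1$ vertices of $D$, the set $I_Z=\{i\mid S_i\cap Z\ne\emptyset\}$ has size at most $c(k+1)$. The union of the $S_i$ with $i\in\gamma(I_Z)$ is strongly connected and avoids $Z$. Let $\beta(Z)$ be the strong component of $D-Z$ containing it. If $Z'\subseteq Z$, then $\beta(Z)$ meets $\beta(Z')$ and so is contained in it. Thus $\beta$ is a haven of order $k+2$, contrary to Graph Fact 1.

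(2) By Graph Fact 3 it is enough to assume that $\Gamma$ has an $\omega\times\omega$ grid minor and show that $D$ is thick. Take the union of the $S_i$ over each branch set, and shrink. This gives finite strongly connected sets $U_z$ for $z\in\omega\times\omega$, such that neighbouring sets meet and each vertex is in at most $c$ of them. Let $H$ be the union of the subdigraphs they induce. It is locally finite. Given a finite vertex set $X$, the sets $U_z$ with $z$ outside a large square $[0,r]^2$ avoid $X$, and their union is strongly connected and cofinite in $H$. So all rays and anti-rays of $H$ are equivalent.

Given $n$, let $A=\bigcup_{i<cn}U_{(i,0)}$. Each column $\bigcup_jU_{(i,j)}$ is infinite and strongly connected, and a set of fewer than $n$ vertices misses one of the first $cn$ columns. By Menger's theorem, $H$ has $n$ disjoint paths from $A$ to the complement of any finite set. By local finiteness these can be made arbitrarily long, and K\"onig's lemma gives $n$ disjoint rays. Reversing the edges gives $n$ disjoint anti-rays. Now apply Graph Fact 4.
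\end{proof}

\section{Tilings}\label{tilings}
Let $\mathcal T=\{T_0,T_1,\dots\}$ be a finite set of tiles with horizontal and vertical matching relations $\sim_h$ and $\sim_v$.
\begin{itemize}
\item {\bf Tiling Fact 1} \cite{har}. It is $\Sigma^1_1$-complete to decide whether $\mathcal T$ tiles $\omega\times\omega$ with $T_0$ occurring infinitely often in the first column.
\item {\bf Tiling Fact 2.} It is $\Sigma^0_1$-complete to decide whether $\mathcal T$ tiles some finite rectangle with $T_0$ at the bottom left and $T_1$ at the top right. This is the usual encoding of halting computations; see \cite{veb}.
\end{itemize}

We begin with a variant of the encoding in \cite{GJ}, using atomic programs $\N,\So,\E,\W$. Let $\Square$ be
\begin{multline*}
\langle\N\rangle\top\wedge\fix(\E\comp\W)\wedge[\E]\fix(\W\comp\E)\wedge\fix(\E\comp\N\comp\W\comp\So)\\
\wedge[\E\comp\N]\fix(\W\comp\E)\wedge[\E\comp\N\comp\W]\fix(\So\comp\N).
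\end{multline*}
Suppose that this holds at $x$. By the second and third conjuncts, $x$ has a unique $\E$-successor $u$. By the fourth, there are $z,y$ with $u\mathrel{\N}z\mathrel{\W}y\mathrel{\So}x$. By the first and last, $y$ is the unique $\N$-successor of $x$. By the fifth, every $\E$-successor of $y$ equals $z$. Hence if $[\N^*][\E^*]\Square$ holds at $x_{0,0}$, then $\N^j\comp\E^i$ leads from there to a unique point $x_{i,j}$, and induction on $i$ shows that the $\N$-successor of $x_{i,j}$ is $x_{i,j+1}$.

Take an atomic proposition $\alpha_i$ for each tile, and let $\alpha$ say that exactly one of them holds. Let $\mathsf{hor}$ be $\bigwedge_i(\alpha_i\Rightarrow[\E]\bigvee_{T_i\sim_hT_j}\alpha_j)$, and define $\mathsf{ver}$ likewise from $\N$ and $\sim_v$. Put
\[
\gamma_1:=[\N^*][\E^*](\Square\wedge\alpha\wedge\mathsf{hor}\wedge\mathsf{ver})\wedge[\N^*]\langle\N^*\rangle\alpha_0.
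\]
Any model of $\gamma_1$ yields a tiling as in Tiling Fact 1. Any such tiling yields a model on $\mathbb Z\times\mathbb Z$ in which the four programs are the unit translations.

With two more atomic propositions $\mathsf{top}$ and $\mathsf{right}$, let $\gamma_2$ be the conjunction of
\begin{gather*}
[\N^*][\E^*]\bigl(\Square\wedge\alpha\wedge(\mathsf{right}\vee\mathsf{hor})\wedge(\mathsf{top}\vee\mathsf{ver})\bigr),\\
[\N^*][\E^*]\bigl((\mathsf{right}\Rightarrow[\N]\mathsf{right})\wedge(\langle\E\rangle\mathsf{top}\Rightarrow\mathsf{top})\bigr),\\
\alpha_0\wedge\langle(\while\neg\mathsf{top}\Do\N)\comp(\while\neg\mathsf{right}\Do\E)\rangle\alpha_1.
\end{gather*}
Suppose that $\gamma_2$ holds at $x_{0,0}$, and that the two loops make $n$ and $m$ moves respectively. Within $[0,m]\times[0,n]$, the second line makes $\mathsf{top}$ false below row $n$ and $\mathsf{right}$ false to the left of column $m$. So we obtain a tiling as in Tiling Fact 2. Conversely, such a tiling gives a model on the torus $\mathbb Z_{m+1}\times\mathbb Z_{n+1}$. As in \cite{GJ}, the stars can be removed by writing $[p^*]\psi$ as $[\while\psi\Do p]\bot$.

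To move these models onto other digraphs, take new atomic programs $\mathsf A,\mathsf B,\mathsf P$ and new atomic propositions $\mathsf{end}$, $\mathsf{home}$ and $\mathsf{exit}_d$ for $d\in\{\N,\So,\E,\W\}$. Let $d^\circ$ be
\begin{multline*}
(\while\neg\mathsf{exit}_d\Do\mathsf A)\comp(\while\neg\mathsf{end}\Do\mathsf P)\\
\comp(\while\neg\mathsf{home}\Do\mathsf B)\comp(\while\neg\mathsf{end}\Do\mathsf P),
\end{multline*}
and let $\gamma_j^\circ$ result from substituting $d^\circ$ for each $d$ in $\gamma_j$. If $\gamma_j^\circ$ is satisfiable, then so is $\gamma_j$: interpret $d$ as $d^\circ$.

\begin{lem}\label{layout}
Let $\gamma_j$ be satisfied in a model $M$ in which $\N,\So,\E,\W$ are total functions. Suppose either that $M$ is finite and the directed tree-width of $D$ is large enough in terms of $|M|$, or that $M$ is countable and $D$ is thick. Then $\gamma_j^\circ$ is satisfied in a model over $D$ in which $\mathsf A,\mathsf B,\mathsf P$ are injective partial functions.
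\end{lem}
\begin{proof}
We find two families $(A_x)_{x\in M}$ and $(B_x)_{x\in M}$, each consisting of disjoint cycles, rays or anti-rays. We also find pairwise disjoint finite paths, called \emph{links}: a path $P_x$ from $B_x$ to a vertex $x^\circ$ of $A_x$, and paths $P_{x,d}$ from $A_x$ to $B_{d(x)}$. We require that $A_x$ leads from $x^\circ$ to the start of $P_{x,d}$, and that $B_{d(x)}$ leads from the end of $P_{x,d}$ to the start of $P_{d(x)}$.

In the finite case, apply Graph Fact 2 with $n=5|M|$. Give each $x$ its own cycle $A_x=B_x$, and cut each of the $5|M|$ links from a different one of the $2n$ paths, running in the appropriate direction. The requirement holds because $A_x$ and $B_x$ are cycles.

In the thick case, let the $A_x$ be disjoint rays and the $B_x$ disjoint anti-rays, all in one end. Choose the links one at a time, with $P_{x,d}$ after $P_x$ and $P_{d(x)}$. Each link can be chosen to avoid any given finite set. Make it avoid all earlier links. Also make $P_{x,d}$ avoid the part of $A_x$ up to $x^\circ$ and the part of $B_{d(x)}$ from the start of $P_{d(x)}$ onwards. This secures the requirement.

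Let $\mathsf A$, $\mathsf B$ and $\mathsf P$ consist of the edges of the $A_x$, the $B_x$ and the links respectively. Make $\mathsf{exit}_d$ true just at the starts of the $P_{x,d}$, $\mathsf{home}$ just at the starts of the $P_x$, and $\mathsf{end}$ just at the ends of links. By disjointness, each $A_x$ has exactly one $\mathsf{exit}_d$ vertex, each $B_x$ exactly one $\mathsf{home}$ vertex, and each link exactly one $\mathsf{end}$ vertex. So $d^\circ$, started at $x^\circ$, follows $A_x$, $P_{x,d}$, $B_{d(x)}$ and $P_{d(x)}$, and halts at $d(x)^\circ$. The vertices $x^\circ$ are distinct. Give each the original atomic propositions of $x$. Under the programs $d^\circ$ they then form a generated submodel isomorphic to $M$.
\end{proof}

\begin{lem}\label{hard}
Let $\Lambda$ be a set of formulas that contains every formula valid in all models, and whose members are valid in all models over members of $\C$. If $\C$ has unbounded directed tree-width, then $\Lambda$ is $\Pi^0_1$-hard. If $\C$ has a thick member, then $\Lambda$ is $\Pi^1_1$-hard.
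\end{lem}
\begin{proof}
Take $j=2$ in the first case and $j=1$ in the second. If $\mathcal T$ has no tiling as in Tiling Fact $j$, then $\neg\gamma_j^\circ$ is valid and so lies in $\Lambda$. If it has one, then $\neg\gamma_j^\circ\notin\Lambda$ by Lemma \ref{layout}.
\end{proof}

\section{Main argument}
Let $M$ be a countable model, with $\Phi$ and the other notation of Section \ref{programs}. Lemma \ref{nerve} controls the way the territories overlap, but $M$ itself may still contain an infinite undirected grid, even within one territory. We remove such grids by redirecting transitions, in a local form of filtration \cite{FL} that identifies no points.

\medskip
{\bf Step 0.} Redirecting the transitions. For $B\subseteq I$, write $u\equiv_Bv$ if $u$ and $v$ have the same type and, for all $q\in Q$ and $i\in B$, $i$ owns $(u,q)$ exactly when it owns $(v,q)$. Put $I(v)=\{i\mid v\in S_i\}$. Fix an enumeration of $V$. The \emph{$(q,g)$-best} point of a nonempty set is the one minimising $d_g(\cdot,q)$, with ties broken by the enumeration.

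The model $M'$ has the points and valuation of $M$, and the following transitions. For each transition $v\to v'$ of an atomic program $a$ in $M$, and each pair $(q,g)$, there is an $a$-transition from $v$ to the $(q,g)$-best point of the $\equiv_{I(v)}$-class of $v'$. We check that the identity map $M'\to M$ satisfies Lemma \ref{truth}. Test steps are the same in both models, so we only discuss steps along transitions.

For (a), suppose that $(v,q)$ reaches $g$ in $M$ by a shortest run whose first step is to $(v',q')$. In $M'$ there is a step to some $(u,q')$ with $d_g(u,q')\le d_g(v',q')<d_g(v,q)$, where distances are measured in $M$. By induction on $d_g$, $(v,q)$ reaches $g$ in $M'$. Conversely, consider a step from $(v,q)$ to $(u,q')$ in $M'$, arising from the transition $v\to v'$. If $(u,q')$ reaches $g$ in $M$, then so does $(v',q')$, because $u$ and $v'$ have the same type, and hence so does $(v,q)$. Induction on the length of a run in $M'$ completes (a).

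For (b), let $\chi=\Fix(p)$ be true at $x$ in $M$, and take an accepting run from $(x,s_\chi)$ in $M'$. By (a), each of its configurations reaches the goal $V$ in $M$. So $i=(x,\chi)$ belongs to $I$ and owns the first configuration. Suppose that $i$ owns $(v,q)$, and that the next step, to $(u,q')$, arises from $v\to v'$. Then $(v',q')$ reaches $V$ in $M$, because $(u,q')$ does, and so $i$ owns $(v',q')$. Since $i\in I(v)$ and $u\equiv_{I(v)}v'$, it owns $(u,q')$ as well. Thus $i$ owns the last configuration. That configuration is accepting, so its point is $x$.

\medskip
{\bf Step 1.} Decomposing $M'$. Let $(T,(B_t))$ be a tree-decomposition with finite bags of the nerve of the territories of $M$. We turn it into a tree-decomposition of $M'$.

The nerve is countable, so we may take $T$ countable. Each $I(v)$ is a finite clique of the nerve and so lies in some bag. Attach there a new leaf $\ell_v$ with bag $I(v)$. Then replace each node of degree greater than three by a finite or infinite path of copies, so that all degrees are at most three. These changes preserve width. They also preserve narrowness, because an infinite path in the new tree either ends within the copies of one node or uses all the edges of an infinite path of the old tree.

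For an oriented edge $e=(s,t)$ of $T$, put $B_e=B_s\cap B_t$, and let $V_e$ be the set of points $v$ with $\ell_v$ on the $t$ side of $e$. Let $R_e$ consist of the points of $V_e$ that are $(q,g)$-best, for some $(q,g)$, among the points of $V_e$ in their $\equiv_{B_e}$-class. Since each configuration has at most one owner,
\[
|R_e|\le f(|B_e|),\qquad\text{where }f(b)=2^{|G|(|Q|+1)}\,(b+1)^{|Q|}\,|Q|\,|G|.
\]

Suppose that $u\in R_e$, and let $e'$ be a later edge on the path from $e$ to $\ell_u$, oriented towards $\ell_u$. We claim that $u\in R_{e'}$. If $i\in B_e$ owns a configuration at a point $w\in V_{e'}$, then $i$ lies in the bag of $\ell_w$, and hence in $B_{e'}$. So $\equiv_{B_{e'}}$ refines $\equiv_{B_e}$ on $V_{e'}$. As $V_{e'}\subseteq V_e$, the points with which $u$ competes at $e'$ are among those with which it competes at $e$. This proves the claim.

Also $u\in R_e$ for the edge $e$ entering $\ell_u$, since there $V_e=\{u\}$. Thus the edges $e$ with $u\in R_e$ form a subtree containing $\ell_u$. Let $Y_t$ be the union of the sets $R_e$ over the at most six oriented edges incident with $t$. The nodes $t$ with $u\in Y_t$ are the nodes of that subtree, and
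\[
Y_s\cap Y_t=R_{(s,t)}\cup R_{(t,s)}\qquad\text{for adjacent }s,t.
\]
Finally, let $v\to u$ be a transition of $M'$ with $u\ne v$. The edge $e$ leaving $\ell_v$ has $B_e=I(v)$ and $V_e=V\setminus\{v\}$. So $u\in R_e$ by the definition of $M'$, and $Y_{\ell_v}$ contains both $u$ and $v$.

Hence $(T,(Y_t))$ is a tree-decomposition of $M'$. If all $|B_t|\le b$, then all $|Y_t|\le6f(b)$. If $(T,(B_t))$ is narrow, then so is $(T,(Y_t))$.

\medskip
{\bf Step 2.} From narrow to bounded. In this step, $M$ is any countable model with a narrow tree-decomposition $(T,(Y_t))$ on a locally finite tree, and $x$ is a point of $M$. We construct a countable model $L$ of finite tree-width and a map $h\colon L\to M$ that satisfies Lemma \ref{truth} and has $x$ in its range. The method is to cut and repeat, as in the emptiness test for B\"uchi tree automata \cite{rab}. Extra care is needed because runs can travel both up and down the tree.

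Regard $M$ as a structure with its atomic programs and a unary predicate for each type. Reading tests and goals from these predicates, one \textsf{MSO} sentence $\theta$ says that each configuration reaches exactly the goals recorded in the type of its point, and that condition (b) holds. This sentence is true in $M$.

Add $x$ to every bag, and choose a root at the top of $T$. For a non-root node $t$, let $Z_t$ be the intersection of its bag with that of its parent. Let $M_t$ be the substructure induced on the bags at and below $t$, with the points of $Z_t$ named by constants in some order. Its \emph{interior} is $M_t\setminus Z_t$. A run can enter or leave the interior only through $Z_t$. Along an infinite branch, the interiors decrease and have empty intersection.

A \emph{fact} of $M_t$ is a statement true in $M_t$ of the form ``there is a run from $(z,q)$ to $(z',q')$'' or ``$(z,q)$ reaches $g$'', where $z,z'$ are constants. Choose $r$ so that $\theta$ and all statements of these forms have quantifier rank at most $r$. Give the points of $M$ distinct positive integer weights, and let the weight of a run be the sum of the weights of its points, counted with repetition. As $M_t$ has finitely many facts, only finitely many points occur in runs that are lightest witnesses, within $M_t$, of one of them. Let $F_t$ be the set of these points.

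Say that $t$ \emph{repeats} a non-root node $s$ strictly above it if $|Z_s|=|Z_t|$, the structures $M_s$ and $M_t$ have the same rank $r$ theory, and the interior of $M_t$ avoids $F_s$. By narrowness and Logic Fact 2, every infinite branch has infinitely many nodes agreeing in $|Z_t|$ and in theory, and so has a node that repeats another. Call the topmost repeating nodes \emph{cut nodes}, and for each cut node $t$ choose a node $s(t)$ that it repeats. By K\"onig's lemma, only finitely many nodes are not strictly below a cut node.

Start with $M^0=M$, in which the pieces $M_t$ at cut nodes are \emph{pending}. To form $M^{n+1}$ from $M^n$, replace each pending copy of $M_t$ by a fresh copy of $M_{s(t)}$, identifying the constants. The new pending pieces are the copies of $M_{t'}$, for cut nodes $t'$ below $s(t)$, within these fresh copies. By Logic Fact 2, every $M^n$ satisfies $\theta$. The points of $M^n$ outside the interiors of pending pieces are \emph{settled}: they induce the same substructure at all later stages. Let $L$ be the union of these substructures, and let $h(v)$ be the point of $M$ from which $v$ was first copied, with $v$ inheriting its atomic propositions. The point $x$ is settled from the start. Making the same replacements in $T$ gives a tree-decomposition of $L$ whose bags are copies of finitely many of the $Y_t$. So $L$ has finite tree-width.

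Every run of $L$ lies in some $M^n$. This gives (b) and the ``only if'' part of (a). It remains to show that runs to goals are not postponed forever.

For a node $s$ of the form $s(t)$, let $L_s$ be the limit of the same process started from $M_s$. Thus $L_s$ results from $M_s$ by replacing $M_t$ with $L_{s(t)}$ for each cut node $t$ below $s$. We claim that \emph{every fact of $M_s$ holds in $L_s$}, and use induction on the depth of $s$. Take a lightest witness $\pi$ of the fact, and suppose that it visits the interior of $M_t$ for a cut node $t$ below $s$.

Then $s'=s(t)$ is strictly above $s$. Indeed, $s'$ and $s$ are comparable, and $s'\neq s$ because $\pi$ stays in $F_s$. Suppose that $s'$ is strictly below $s$. Then $\pi$ starts outside the interior of $M_{s'}$. Consider the segment of $\pi$ from its last configuration in $Z_{s'}$ before the visit to its first one after the visit, or to the end of $\pi$ if there is none. This segment witnesses a fact of $M_{s'}$. It is a lightest witness, since otherwise $\pi$ could be improved. So it stays in $F_{s'}$, which the interior of $M_t$ avoids. This is a contradiction.

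Now each excursion of $\pi$ into the interior of such an $M_t$ witnesses a fact of $M_t$. This is also a fact of $M_{s(t)}$, so by induction it holds in $L_{s(t)}$. Replacing all the excursions proves the claim.

Finally, let $v$ be settled in $M^n$, and suppose that $(h(v),q)$ reaches $g$ in $M$. By $\theta$, $(v,q)$ reaches $g$ in $M^n$. The model $L$ results from $M^n$ by replacing each pending $M_t$ with $L_{s(t)}$, and the claim lets us replace every excursion into a pending piece. So $(v,q)$ reaches $g$ in $L$, and (a) holds.

\begin{thm}\label{collapse}
Let $\Phi$ be as in Section \ref{programs}, and let $x$ be a point of a model $M$ over $D$. Suppose that $D$ is thin or has directed tree-width at most $k$. Then there are a countable model $L$ of finite tree-width and a map $L\to M$ that has $x$ in its range and preserves the truth values of the members of $\Phi$. In the second case we can take $L$ of tree-width less than $6f(|Q|(k+1))$, and finite if $M$ is finite.
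\end{thm}
\begin{proof}
Both hypotheses pass to subdigraphs, so by the remark after Lemma \ref{truth} we may assume that $M$ is countable. By Lemmas \ref{territory} and \ref{nerve}, the nerve of its territories has a tree-decomposition that is narrow in the first case, and has bags of size at most $|Q|(k+1)$ in the second. In the second case take $L=M'$, using Steps 0 and 1. In the first case apply Step 2 to $M'$ and the decomposition from Step 1.
\end{proof}

\begin{thm}\label{main}
Let $\C$ be any class of digraphs, and consider \textsf{PDL} with $\Fix$ over relational models.
\begin{enumerate}
\item If $\C$ has bounded directed tree-width, then some envelope of $\C$ has a decidable validity problem.
\item If $\C$ has unbounded directed tree-width and all its members are thin, then validity is $\Pi^0_1$-hard for every envelope, and $\Pi^0_1$-complete for some envelope.
\item If $\C$ has a thick member, then validity is $\Pi^1_1$-hard for every envelope, and $\Pi^1_1$-complete for some envelope.
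\end{enumerate}
\end{thm}
\begin{proof}
The lower bounds are Lemma \ref{hard}. For (3), take the class of all models. Its validity problem is in $\Pi^1_1$ because every satisfiable formula has a countable model.

For (2), add to the models over members of $\C$ all countable models of finite tree-width. By Theorem \ref{collapse}, a formula is valid in this envelope exactly when, for every $m$, it is valid in the countable models of tree-width at most $m$. By Logic Fact 1 this is a $\Pi^0_1$ condition.

For (1), let $k$ bound the directed tree-width, and effectively list the formulas as $\varphi_1,\varphi_2,\dots$. Compute the bound $m_n$ of Theorem \ref{collapse} for a set $\Phi$ containing $\varphi_1,\dots,\varphi_n$. We accept or reject the formulas in turn. Let $\K_n$ be the class of countable models of tree-width at most $m_n$ in which all formulas accepted before stage $n$ are valid. Accept $\varphi_n$ exactly when it is valid in $\K_1\cup\dots\cup\K_n$. By Logic Fact 1, this procedure is effective.

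A rejected formula fails in some $\K_j$, while an accepted one is valid in every $\K_j$. We show by induction that an accepted $\varphi_n$ is also valid in every model $M$ over a member of $\C$. The formulas accepted earlier are valid in $M$. If $\varphi_n$ failed in $M$, then Theorem \ref{collapse} would give a member of $\K_n$ in which it fails, and it would have been rejected. So adding all the $\K_n$ to the models over members of $\C$ gives an envelope whose valid formulas are exactly the accepted ones.
\end{proof}

For the thin digraphs themselves, no envelope is needed.

\begin{cor}
The same formulas are valid over all thin digraphs as over all digraphs of finite undirected tree-width, and the set of these formulas is $\Pi^0_1$-complete.
\end{cor}
\begin{proof}
A digraph of finite tree-width has finite directed tree-width \cite{JRST}. It is therefore thin, since the conclusions of Theorem \ref{main}(1) and (3) are incompatible. Now use Theorem \ref{collapse} and the proof of Theorem \ref{main}(2), noting that all finite digraphs are thin.
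\end{proof}

We can also locate the obstruction to axiomatising finite validity that was found in \cite{GJ}.

\begin{cor}
For a class $\C$ of finite digraphs, the following are equivalent:
\begin{enumerate}
\item $\C$ has bounded directed tree-width;
\item there is a computable function $F$ such that every formula $\varphi$ satisfiable over a member of $\C$ has a model, over some digraph, with at most $F(\varphi)$ points;
\item some recursively enumerable set of formulas, all valid over $\C$, contains every formula valid in all finite models.
\end{enumerate}
\end{cor}
\begin{proof}
For $1\Rightarrow2$, use Logic Fact 1 to decide whether $\varphi$ has a finite model within the tree-width bound of Theorem \ref{collapse}. If so, search for one and let $F(\varphi)$ be its size. Otherwise put $F(\varphi)=1$. For $2\Rightarrow3$, take the formulas $\varphi$ such that $\neg\varphi$ has no model with at most $F(\neg\varphi)$ points. Lemma \ref{hard} gives $3\Rightarrow1$, because a $\Pi^0_1$-hard set is not recursively enumerable.
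\end{proof}

The upper bounds fail for full program equivalence, where $p\bowtie q$ holds at a point when its $p$-successors and $q$-successors coincide. Following the closing sketch of \cite{GJ}, replace $\Square$ in $\gamma_1$ by $\langle\N\rangle\top\wedge\langle\E\rangle\top\wedge((\N\comp\E)\bowtie(\E\comp\N))$. A tiling as in Tiling Fact 1 gives a model over the quadrant with only northward and eastward edges. Conversely, in any model choose an infinite $\N$-path on which $\alpha_0$ recurs. For each $n$, follow $n$ transitions of $\E$ from its $n$th point, and use the equivalence to fill in the rows below. This tiles arbitrarily large squares whose first columns agree, and compactness gives the required tiling. So with $\bowtie$, every envelope of this single acyclic digraph is $\Pi^1_1$-hard, while with $\Fix$ it has a decidable envelope.

\end{document}
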